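\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NS}{\mathsf{NS}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Rev}{\mathsf{R}}
\newcommand{\GW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{Public Goods under Privacy-Preserving Noise:\\ An Invariance Principle and the Limits of Threshold Rules}
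\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner decides whether to provide a public good from reports that are randomized for privacy, and weighs revenue or surplus against the probability that noise changes the decision. For independent agents with general type spaces and reversible noise, we show that the optimal value equals that of a Gaussian problem, up to an explicit third-moment error. The Gaussian value is a nondecreasing function of the autocovariances of the agents' scores (posterior values or virtual values) under repeated noise. For large regular economies with finitely many types, none of them vanishingly rare, and a cost that leaves the decision in doubt, we construct nearly optimal incentive compatible rules. In these economies, linear threshold rules are asymptotically optimal if and only if the noise, in the limit, shrinks all scores by a common factor. With binary types and two privacy levels, restricting attention to weighted majorities can multiply the noise sensitivity needed for a given revenue by an arbitrarily large factor.
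\end{abstract}

\clearpage
\tableofcontents
\newpage

\section{Introduction}

A planner who asks people what a public project is worth to them learns something that they may prefer to keep to themselves. Randomizing each answer before it is sent protects them \citep{warner,dwork}. It also means that the project is sometimes built, or cancelled, because of the randomization alone. The probability of this event is the \emph{noise sensitivity} of the decision rule. \citet{PE} proposed treating it as a design objective, alongside revenue and surplus. Their agents have two equally likely types, and all reports are flipped with the same probability. They find that, in a large economy, the least sensitive way to raise a given revenue is to count the votes and compare the count with a threshold.

Their analysis rests on the theory of Boolean functions, and they close by asking what happens in richer environments. A new economic force appears there. With two types and one flip probability, noise shrinks every centered additive statistic of the reports by the same factor. With three types, or with agents who enjoy different levels of privacy, some statistics survive the noise better than others. The statistic that raises the most revenue need not be the one that survives best, and the planner must compromise between them.

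This paper works out the compromise for a yes/no decision. Agents are independent and may differ in their type spaces, priors and noise. We require the noise to be \emph{reversible}, which means that a type and its noisy report are exchangeable. The planner maximizes revenue or surplus, less a penalty proportional to noise sensitivity. Each report contributes a \emph{score} to the objective: the posterior expectation of the agent's virtual value, or value, suitably centered and scaled.

Our first theorem is an invariance principle. Apply an agent's noise $m$ times in succession, take the covariance between the scores before and after, and add over agents. Call the result $a_m$. The planner's value is within an explicit error of the value of a Gaussian problem in which the agents enter only through $(a_m)$. The error depends only on the penalty and on the third moments of the scores. For $n$ identical agents it is $O(n^{-1/10})$ on the natural scale. Moreover, the Gaussian value is nondecreasing in every $a_m$. This ranks environments that have different type spaces and different privacy devices.

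The next two theorems describe optimal mechanisms. They concern large economies with finitely many types that satisfy a regularity condition, and in which the cost of the good leaves the decision in doubt. Our second theorem constructs incentive compatible rules that come within any given $\ve$ of the optimum. They use a bounded number of statistics: the total score, its expected value after one more round of noise, its expected value after two more rounds, and so on.

Our third theorem says when one statistic is enough. If noise shrinks all scores by a common factor, a threshold on the total score is asymptotically optimal. This extends the conclusion of Pourbabaee and Echenique to every regular prior, when the noise replaces a report by a fresh draw at a common rate. If the condition fails in the limit, and type probabilities stay bounded away from zero, then \emph{every} linear threshold rule falls short by a fixed amount, however it weights agents and types. The failure can be severe. Our fourth theorem shows that with binary types and only two flip probabilities, the best weighted majority can be more sensitive, by an arbitrarily large factor, than a nonlinear rule with the same revenue.

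The main idea is to apply Lindeberg's replacement method to the \emph{value} of the planner's problem, allowing the planner to reoptimize after each agent is replaced. The problem has an exact concave relaxation. After smoothing, the gain from one more agent is, to second order, a combination of that agent's autocovariances with nonnegative coefficients that depend only on the other agents. An $L^3$ estimate controls the remainder, uniformly over type spaces and noise.

\paragraph{Related Literature.}
The problem and the notion of implementation are those of \citet{PE}, the closest earlier work. Differential privacy entered mechanism design with \citet{mcsherry} and \citet{nissim}. \citet{evren} study the effect of random flips on welfare and influence in referenda, and \citet{hillebrand} study the margins that private voting rules need in order to select the right winner. When the cost of a public good is far above the level considered here, a self-financing mechanism almost never provides it \citep{mailath}.

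The ``majority is stablest'' theorem of \citet{MOO} combines an invariance principle with the Gaussian inequality of \citet{borell}. \citet{DMR} and \citet{mossel} treat general noise, and \citet{EMR} sharpen the error on the cube. These results concern functions with small influences, and bound their stability in terms of their mean and the maximal correlation of the noise. They do not determine the best rule when the objective rewards a direction other than the most stable one. Our invariance principle concerns an optimal value. It needs no bound on influences, no lower bound on type probabilities, and no spectral gap. With three or more outcomes, flat partitions are known to be suboptimal in some problems with prescribed outcome probabilities \citep{HMN,lu}. Here linearity fails with two outcomes, because noise acts unequally on different statistics.

Several of our tools are classical. The relaxation is the extension of a cut function due to \citet{lovasz}. The replacement method is from \citet{lindeberg}, and \citet{chatterjee} applies it to smoothed maxima. Our monotonicity result is in the spirit of \citet{slepian}. The division of a threshold function into large and small weights follows \citet{servedio} and \citet[Section 3.2]{MN}.

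\section{Model}

\subsection{Mechanisms and Preferences}\label{subs:mech}
There are $n$ agents. The type $x_i$ of agent $i$ is their value for the public good. Types are independent, and $x_i$ has a prior $\pi_i$ with full support on a finite set $\Theta_i\subset\RR$. A mechanism maps received reports to a decision $f\in\{0,1\}$ and to transfers $t_1,\dots,t_n$. We call the map $f$ a \emph{rule}. Agent $i$ obtains $x_if-t_i$, and providing the good costs $C$.

If $\theta_1<\theta_2<\cdots$ are the elements of $\Theta_i$, the \emph{virtual value} is
\[
\psi_i(\theta_j)=\theta_j-(\theta_{j+1}-\theta_j)\,\frac{\PP(x_i>\theta_j)}{\pi_i(\theta_j)}\,,
\]
where the second term is zero for the highest type.

\subsection{Noisy Reports}\label{subs:noise}
When agent $i$ sends the message $\theta$, the planner receives a draw from $Q_i(\theta,\cdot)$, where $Q_i$ is a Markov kernel on $\Theta_i$. Draws are independent across agents. We write $y_i$ for the report received under truthful play, and $Q_ih(x_i)=\E[h(y_i)\mid x_i]$. We assume that the noise is \emph{reversible}:
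\[
\pi_i(\theta)Q_i(\theta,\theta')=\pi_i(\theta')Q_i(\theta',\theta)\,.
\]
Equivalently, the pair $(x_i,y_i)$ is exchangeable. One example is \emph{resampling}, which transmits the message with probability $\rho$ and otherwise draws afresh from $\pi_i$. With two equally likely types, this is a flip with probability $\delta=(1-\rho)/2$. Another is any symmetric kernel under a uniform prior, such as one that mostly confuses neighboring types.

A rule is \emph{implementable} if some transfers, depending only on received reports, make truthful play a Bayes-Nash equilibrium in which every type has nonnegative interim utility.

\subsection{Quantifications}
The noise sensitivity of a rule is $\NS[f]=\PP(f(x)\neq f(y))$. Section~\ref{sec:implement} shows that, when each $Q_i$ is invertible, the largest expected revenue from an implementable rule, net of cost, is
\begin{equation}\label{eq:revenue}
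\Rev[f]=\E\Big[f(y)\Big(\sum_{i=1}^n Q_i\psi_i(y_i)-C\Big)\Big]\,.
\end{equation}
Expected surplus is the same expression with the identity function in place of $\psi_i$. Any convex combination of the two, in any unit of account, therefore takes the form
\begin{equation}\label{eq:benefit}
\B[f]=\E[f(y)\Psi(y)]\,,\qquad \Psi(y)=\sum_{i=1}^n g_i(y_i)-\gamma\,,\qquad \E[g_i(y_i)]=0\,.
\end{equation}
We call $\B[f]$ the \emph{benefit}, $g_i$ the \emph{score}, and $\gamma$ the \emph{net cost}. Given a penalty $\kappa>0$, the planner's objective and value are
\begin{equation}\label{eq:problem}
\U[f]=\B[f]-\kappa\,\NS[f]\,,\qquad W=\sup_f\U[f]\,,
\end{equation}
where the supremum is over all measurable rules. A maximizer has the least noise sensitivity among the rules that match its benefit. Section~\ref{sec:targets} treats the problem with a prescribed target.

Problem \eqref{eq:problem} makes sense well beyond finite type spaces.

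\begin{definition}
An \emph{economy} consists of independent exchangeable pairs $(x_i,y_i)$, $i=1,\dots,n$, in standard Borel spaces, mean-zero scores $g_i$ with finite third moments, and a number $\gamma$. It is \emph{regular} if it arises from the model of Sections~\ref{subs:mech} and~\ref{subs:noise} as in \eqref{eq:benefit}, and for every $i$, the virtual value $\psi_i$ is nondecreasing, $Q_i$ is invertible, and $Q_i$ maps nondecreasing functions to nondecreasing functions.
\end{definition}

Resampling with $\rho>0$ meets both conditions on $Q_i$. In a regular economy, $W$ is attained by an implementable rule (Proposition~\ref{prop:monotone}), so it is also the value of the mechanism design problem.

\section{Main Results}

Throughout this section, $\kappa>0$ and $\gamma\in\RR$ are fixed.

\begin{notation}
The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. For standard Gaussians with correlation $\rho$, let $N_\rho(t)$ be the probability that exactly one of the two exceeds $t$. By the formula of \citet{plackett},
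\begin{equation}\label{eq:N}
N_\rho(t)=\frac1\pi\int_\rho^1\frac{\exp(-t^2/(1+s))}{\sqrt{1-s^2}}\,\dd s\,.
\end{equation}
\end{notation}

\subsection{Value and Autocovariances}
Define the \emph{autocovariances} and the total third moment of an economy by
\[
a_m(g_i)=\E[g_i\,Q_i^mg_i]\,,\qquad a_m=\sum_{i=1}^n a_m(g_i)\quad(m\geq0)\,,\qquad L=\sum_{i=1}^n\E|g_i|^3\,.
\]
Each $Q_i$ is a self-adjoint contraction on $L^2$. Hence $a_m=\int s^m\,\mu(\dd s)$ for a finite measure $\mu$ on $[-1,1]$, which we call the \emph{spectral measure}.

For any such moment sequence $a$, let $z=(z_0,z_1,\dots)$ and $z'=(z_0',z_1',\dots)$ be centered and jointly Gaussian, with
\begin{equation}\label{eq:cov}
\E[z_jz_k]=\E[z_j'z_k']=a_{j+k}\,,\qquad \E[z_jz_k']=a_{j+k+1}\,.
\end{equation}
These are valid covariances, because $\int(p^2+\tilde p^2+2sp\tilde p)\,\dd\mu\geq0$ for all polynomials $p,\tilde p$. The \emph{Gaussian agent} for $a$ has type $z$, noisy report $z'$, and the first coordinate as score. The economy consisting of this one agent has value
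\[
\GW(a)=\sup_f\Big\{\E[f(z)(z_0-\gamma)]-\kappa\,\PP\big(f(z)\neq f(z')\big)\Big\}\,.
\]

\begin{theorem}[Invariance and comparison]\label{thm:invariance}
\leavevmode
\begin{enumerate}
\item[(i)] Every economy satisfies
\[
|W-\GW(a)|\leq3\max\big\{L^{1/3},\,(\kappa^2L)^{1/5}\big\}\,.
\]
\item[(ii)] If $a_m\leq\tilde a_m$ for every $m\geq0$, then $\GW(a)\leq\GW(\tilde a)$.
\item[(iii)] $\GW$ is continuous under termwise convergence of the sequence $a$.
\end{enumerate}
\end{theorem}

Without a penalty, the value is $\E[\Psi^+]$, and the central limit theorem says that only the variance $a_0$ matters when agents are small. Theorem~\ref{thm:invariance} identifies what takes the place of the variance once the planner cares about noise sensitivity.

\subsection{Optimal Rules}

\begin{definition}
A \emph{large economy} is a sequence of regular economies with net cost $\gamma$, indexed by the number of agents, such that $a_0^{(n)}=1$, $L_n\to0$, and $a_m^{(n)}$ converges to a limit $a_m$ for every $m$. Their values are denoted by $W_n$.
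\end{definition}

The condition $a^{(n)}_0=1$ fixes the unit of account. For identical agents, this unit is of order $\sqrt n$, the sequence $a^{(n)}$ does not depend on $n$, and $L_n=O(n^{-1/2})$. Holding $\gamma$ fixed keeps the cost within a bounded number of standard deviations of the level at which provision breaks even on average. By Theorem~\ref{thm:invariance}, $W_n\to\GW(a)$.

Let
\[
\nu_m(y)=\sum_{i=1}^nQ_i^mg_i(y_i)
\]
be the total score expected after $m$ further rounds of noise.

\begin{theorem}[Nearly optimal mechanisms]\label{thm:rules}
For every $\ve>0$ there is an integer $k$, depending only on $(\ve,\kappa,\gamma)$, with the following property. In every large economy there are a continuous nondecreasing function $h:\RR^k\to[0,1]$ and cutoffs $\tau_n$ such that the rules
\[
f_n(y)=\one\big\{h\big(\nu_0(y),\dots,\nu_{k-1}(y)\big)>\tau_n\big\}
\]
are implementable and satisfy $\U[f_n]\geq W_n-\ve$ for all large $n$. The function $h$ is given by the recursion \eqref{eq:recursion}, and depends on the agents only through $a$.
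\end{theorem}

\subsection{Linear Threshold Functions}
A \emph{linear threshold function} (LTF) is a rule $\one\{\sum_i\ell_i(y_i)\geq\tau\}$, where the $\ell_i$ are arbitrary real functions. The class includes all scoring rules and all weighted majorities. Its performance is governed by the variance of the spectral measure,
\[
a_2-a_1^2=\lim_{n\to\infty}\sum_{i=1}^n\E\big[(Q_ig_i-a_1g_i)^2\big]\,.
\]
This vanishes exactly when, in the limit, noise shrinks every score by the factor $a_1$. For identical agents, it vanishes exactly when the score is an eigenfunction of the noise.

\begin{theorem}[When thresholds are optimal]\label{thm:dichotomy}
Consider a large economy.
\begin{enumerate}
\item[(i)] If $a_2=a_1^2$, then
\begin{equation}\label{eq:pointmass}
\GW(a)=\max_{t\in\RR}\big\{\varphi(t)-\gamma\Phi(-t)-\kappa N_{a_1}(t)\big\}\,.
\end{equation}
For any maximizer $t$, the LTF $\one\{\nu_0\geq t\}$ is implementable and achieves $W_n-o(1)$.
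\item[(ii)] If $a_2>a_1^2$ and all type probabilities are bounded away from zero, uniformly in $i$ and $n$, then there is $c>0$ such that, for all large $n$, every LTF $f$ satisfies $\U[f]\leq W_n-c$.
\end{enumerate}
\end{theorem}

Resampling at a common rate falls under (i), whatever the regular priors. Binary types with two different flip probabilities, each applied to a positive fraction of the population, fall under (ii). With three types, both cases arise among identical agents.

\begin{example}
Let the objective be revenue, let $C=0$, and let three equally likely types pass through the kernel
\[
Q=\frac1{10}\begin{pmatrix}6&3&1\\3&4&3\\1&3&6\end{pmatrix}\,,
\]
which is $(\log6)$-differentially private. Its mean-zero eigenvectors are $(-1,0,1)$ and $(1,-2,1)$, with eigenvalues $1/2$ and $1/10$. If the values are $0,1,2$, then $\psi=(-2,0,2)$ and an LTF is asymptotically optimal. If they are $0,1,3$, then $\psi=(-2,-1,3)$ and no LTF is, at any penalty $\kappa>0$.
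\end{example}

LTFs do not even approximate the least noise sensitivity to within a constant factor.

\begin{theorem}[Unequal privacy]\label{thm:ratio}
For every $A>1$ there are $\delta\in(0,1/4)$, a sequence of economies, and implementable rules $f_n$ with the following properties. Values are $0$ or $1$ with equal probability, $C=0$, and each agent's flip probability is either $1/4$ or $\delta$. For all large $n$, every LTF $f$ with $\Rev[f]\geq\Rev[f_n]$ satisfies $\NS[f]\geq A\cdot\NS[f_n]$.
\end{theorem}

The rule $f_n$ follows the majority of the agents whose reports are accurate, unless the other group votes by an exceptional margin, in which case that group decides.

Section~\ref{sec:implement} deals with incentives, and Section~\ref{sec:tools} develops the tools. The four theorems are proved in Section~\ref{sec:proofs}.

\section{Implementation under Noise}\label{sec:implement}

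An invertible kernel can be undone in expectation, so it places no restriction on interim transfers. The argument of \citet{myerson} then applies. The details are in Appendix~\ref{app:revenue}.

\begin{proposition}[Revenue]\label{prop:revenue}
Suppose each $Q_i$ is invertible. A rule is implementable if and only if, for every agent, the interim probability of provision is nondecreasing in the message sent. Its largest expected net revenue is then \eqref{eq:revenue}. In a regular economy, every coordinatewise nondecreasing rule is implementable.
\end{proposition}

\begin{remark}\label{rem:source}
In \citet{PE}, types are coded as $\pm1$, values are $(b\pm1)/2$, and $C=0$. Formula \eqref{eq:revenue} becomes
\[
\Rev[f]=(1-2\delta)\,\E\Big[f(y)\sum_iy_i\Big]+n\,\frac{b-1}{2}\,\E[f]\,.
\]
Equation (4.4) of their May 2024 version omits the factor $n$, which arises when their individual transfers are added up. The two formulas agree when $b=1$. Their model has a bounded net cost $\gamma$ when $1-b=O(n^{-1/2})$. They also restrict attention to anonymous rules, by an appeal to the symmetry of the problem. We do not use that restriction.
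\end{remark}

\section{Noise in the Allocation Rule}\label{sec:tools}

For a function $F$ of the profile, write $\Delta F=F(x)-F(y)$. Functions written without an argument are evaluated at $x$, which has the same law as $y$.

\subsection{A Concave Program}
Extend the objective to functions $F$ with values in $[0,1]$ by
\[
\U[F]=\E[F\Psi]-\kappa\,\E|\Delta F|\,.
\]
Since $F=\int_0^1\one\{F>\tau\}\,\dd\tau$ and $|\Delta F|=\int_0^1|\Delta\one\{F>\tau\}|\,\dd\tau$, we have
\begin{equation}\label{eq:layer}
\U[F]=\int_0^1\U\big[\one\{F>\tau\}\big]\,\dd\tau\,.
\end{equation}
Some level set of $F$ therefore does at least as well as $F$, and $W=\sup_F\U[F]$.

Next we smooth the objective. Fix $\eta>0$, and put
\[
H(p)=p\log p+(1-p)\log(1-p)\,,\qquad K(u)=\eta\log\cosh(\kappa u/\eta)\,.
\]
Direct differentiation gives
\begin{equation}\label{eq:derivatives}
H''\geq4\,,\qquad|H'''|\leq(H'')^2\,,\qquad0<K''\leq\frac{\kappa^2}{\eta}\,,\qquad|K'''|\leq\frac{2\kappa}{\eta}K''\,.
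\end{equation}
Define the smoothed objective and its value by
\[
\U_\eta[F]=\E\big[F\Psi-\eta H(F)-K(\Delta F)\big]\,,\qquad G=\sup_F\U_\eta[F]\,.
\]
Both $-\eta H(p)$ and $\kappa|u|-K(u)$ lie in $[0,\eta\log2]$, so
\begin{equation}\label{eq:bias}
0\leq\U_\eta[F]-\U[F]\leq2\eta\log2\,,\qquad0\leq G-W\leq2\eta\log2\,.
\end{equation}

The smoothed problem can be solved by iteration. Let
\[
M=\frac{2\kappa^2}{\eta}\,,\qquad q=\frac{M}{M+4\eta}<1\,,\qquad J(p,p')=Mp-2K'(p-p')\,,
\]
and let $\Xi:\RR\to(0,1)$ be the inverse of the increasing bijection $p\mapsto\eta H'(p)+Mp$. Starting from $F_0\equiv1/2$, set
\begin{equation}\label{eq:iteration}
F_{k+1}(x)=\Xi\Big(\Psi(x)+\E\big[J\big(F_k(x),F_k(y)\big)\mid x\big]\Big)\,.
\end{equation}

\begin{lemma}[Iteration]\label{lem:iteration}
In every economy, $F_k$ converges uniformly to a maximizer $F$ of $\U_\eta$, which takes values in $(0,1)$ and solves
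\begin{equation}\label{eq:foc}
\eta H'(F)+2\,\E[K'(\Delta F)\mid x]=\Psi\,.
\end{equation}
Moreover, $\U[F_k]\geq W-2\eta\log2-q^k(\E|\Psi|+2\kappa)$.
\end{lemma}

\begin{proof}
By \eqref{eq:derivatives}, both partial derivatives of $J$ are nonnegative, and they add up to $M$. The function $\Xi$ is Lipschitz with constant $1/(M+4\eta)$. Hence \eqref{eq:iteration} is a contraction with modulus $q$ on the measurable $[0,1]$-valued functions, in the supremum norm. Its unique fixed point $F$ satisfies $\|F_k-F\|_\infty\leq q^k$, and the fixed-point equation is \eqref{eq:foc}.

Since $K'$ is bounded, $H'(F)$ is integrable. Since $K'$ is odd and $(x,y)$ is exchangeable, the convexity of $H$ and $K$ gives, for any $\tilde F$,
\[
\U_\eta[\tilde F]-\U_\eta[F]\leq\E\big[(\tilde F-F)\big(\Psi-\eta H'(F)-2\,\E[K'(\Delta F)\mid x]\big)\big]=0\,.
\]
So $F$ is a maximizer, and $\U[F]\geq W-2\eta\log2$ by \eqref{eq:bias}. Finally, $|\U[F_k]-\U[F]|\leq q^k(\E|\Psi|+2\kappa)$.
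\end{proof}

\begin{proposition}[Monotone optimum]\label{prop:monotone}
In a regular economy, $W$ is attained by a nondecreasing, and hence implementable, rule.
\end{proposition}

\begin{proof}
Regularity makes $\Psi$ nondecreasing. The product of the kernels $Q_i$ preserves nondecreasing functions, as one sees by applying them one at a time. Since $J$ and $\Xi$ are nondecreasing, induction shows that every $F_k$ is nondecreasing. By Lemma~\ref{lem:iteration} and \eqref{eq:layer}, nondecreasing rules come arbitrarily close to $W$. There are finitely many rules, so one of them attains it.
\end{proof}

\subsection{The Value of One More Agent}
The next lemma is the main step of the paper.

\begin{lemma}[One more agent]\label{lem:one}
Fix an economy with finite type spaces and smoothed value $G$. There are numbers $c_m\in[0,q^m/(4\eta)]$ with the following property. Whenever an independent agent with finitely many types and score $g$ is added, the new smoothed value $G^+$ satisfies
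\[
\Big|G^+-G-\frac12\sum_{m\geq0}c_m\,a_m(g)\Big|\leq\frac{\eta^2+\kappa^2}{6\eta^4}\,\E|g|^3\,.
\]
The numbers $c_m$ do not depend on the added agent.
\end{lemma}

\begin{proof}
Discard types of probability zero. Let $G(t)$ be the smoothed value when the new agent has score $tg$, and let $F$ be the corresponding solution of \eqref{eq:foc}, with right side $\Psi+tg$. The derivative of the left side of \eqref{eq:foc} with respect to $F$ is the operator
\[
\mathcal{A}v=\eta H''(F)\,v+2\,\E[K''(\Delta F)\,\Delta v\mid x]\,.
\]
From now on we omit the arguments of the derivatives of $H$ and $K$. Exchangeability gives
\begin{equation}\label{eq:form}
\E[\tilde v\,\mathcal{A}v]=\eta\,\E[H''v\tilde v]+\E[K''\Delta v\,\Delta\tilde v]\,,
\end{equation}
so $\mathcal{A}$ is self-adjoint and positive definite. By the implicit function theorem, $F$ is smooth in $t$, and $v=\dd F/\dd t$ solves $\mathcal{A}v=g$. The envelope theorem gives $G'(t)=\E[Fg]$, and hence $G''(t)=\E[vg]=\E[g\,\mathcal{A}^{-1}g]$. Differentiating the inverse and using \eqref{eq:form},
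\begin{equation}\label{eq:third}
G'''(t)=-\eta\,\E[H'''v^3]-\E[K'''(\Delta v)^3]\,.
\end{equation}

\emph{The derivatives at zero.} Let $(\omega,\omega')$ be the true and noisy profiles of the original agents, and let $Q$ be the new agent's kernel. At $t=0$, the solution for the original economy also solves \eqref{eq:foc} in the enlarged one. Thus $F$ depends only on $\omega$, so $G(0)=G$ and $G'(0)=0$. Put
\[
d(\omega)=\eta H''+2\,\E[K''\mid\omega]\,,\qquad\Lambda u(\omega)=\frac{2\,\E[K''u(\omega')\mid\omega]}{d(\omega)}\,.
\]
The operator $\Lambda$ preserves nonnegativity, and \eqref{eq:derivatives} gives $\Lambda1\leq q$ and $d\geq4\eta$. By independence, the equation $\mathcal{A}v=g$ reads $v=g/d+(\Lambda\otimes Q)v$. Its solution is $v=\sum_m\Lambda^m(1/d)\cdot Q^mg$. Therefore
\[
G''(0)=\sum_{m\geq0}c_m\,a_m(g)\,,\qquad c_m=\E[\Lambda^m(1/d)]\in\Big[0,\frac{q^m}{4\eta}\Big]\,.
\]

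\emph{The third derivative.} Fix any $t$, and write $\Gamma=\E|g|^3$. Taking $\tilde v=v|v|$ in \eqref{eq:form} and applying H\"older's inequality,
\[
\eta\,\E[H''|v|^3]+\E[K''\Delta v\,\Delta(v|v|)]=\E[g\,v|v|]\leq\Gamma^{1/3}\|v\|_3^2\,.
\]
All real $u,u'$ satisfy $(u-u')(u|u|-u'|u'|)\geq\frac12(u-u')^2(|u|+|u'|)$, as one checks separately for equal and opposite signs. Both terms on the left are thus nonnegative. The first yields a bound on $\|v\|_3$. The second, with exchangeability, then yields a bound on a weighted energy:
\begin{equation}\label{eq:L3}
\|v\|_3\leq\frac{\Gamma^{1/3}}{4\eta}\,,\qquad D:=\E\big[K''(\Delta v)^2|v(x)|\big]\leq\frac{\Gamma}{16\eta^2}\,.
\end{equation}
Since $|\Delta v|\leq|v(x)|+|v(y)|$, the second term of \eqref{eq:third} is at most
\[
\frac{2\kappa}{\eta}\cdot2D\leq\frac{\kappa\Gamma}{4\eta^3}
\]
in absolute value. For the first term, let $w=\eta H''v=g-2\,\E[K''\Delta v\mid x]$. The Cauchy--Schwarz inequality gives
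\[
w^2\leq2g^2+\frac{8\kappa^2}{\eta}\,\E[K''(\Delta v)^2\mid x]\,.
\]
Using $|H'''|\leq(H'')^2$ and \eqref{eq:L3},
\[
\eta\,\E|H'''v^3|\leq\frac{\E[w^2|v|]}{\eta}\leq\frac{2\Gamma^{2/3}\|v\|_3}{\eta}+\frac{8\kappa^2D}{\eta^2}\leq\frac{\Gamma}{2\eta^2}+\frac{\kappa^2\Gamma}{2\eta^4}\,.
\]
Adding the two bounds gives $|G'''(t)|\leq\Gamma(\eta^2+\kappa^2)/\eta^4$. Taylor's theorem on $[0,1]$ completes the proof.
\end{proof}

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:invariance}}
We first compare two economies agent by agent. We then show that Gaussian agents can be merged, and finally choose $\eta$.

\subsubsection*{Step (i)}
Consider two economies with the same number of agents and the same $\gamma$, and mark the second with tildes. We claim that, for every $\eta>0$,
\begin{equation}\label{eq:replacement}
W-\tilde W\leq2\eta\log2+\frac1{8\eta}\sum_{i}\sum_{m\geq0}q^m\big(a_m(g_i)-a_m(\tilde g_i)\big)^++\frac{\eta^2+\kappa^2}{6\eta^4}\,(L+\tilde L)\,.
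\end{equation}

Suppose first that all type spaces are finite. Replace the agents of the first economy by those of the second, one at a time. The economies just before and just after the $i$-th replacement have all agents but one in common. Apply Lemma~\ref{lem:one} to the common agents twice, adding $g_i$ and then $\tilde g_i$. The coefficients $c_m$ are the same in both applications. Subtracting, summing over $i$, and using \eqref{eq:bias} gives \eqref{eq:replacement}.

In general, take increasing finite partitions that generate each agent's $\sigma$-algebra, and let $\Pi_k$ denote conditional expectation on the $k$-th partition. Recording only the cells of $x_i$ and $y_i$ gives a finite agent with score $\Pi_kg_i$ and kernel $\Pi_kQ_i\Pi_k$. Third moments do not increase. Each autocovariance converges to its original value, because $\Pi_k$ converges strongly to the identity in $L^2$, and all are bounded in absolute value by $a_0(g_i)$.

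The value of the coarsened economy is the supremum of $\U[F]$ over the functions $F$ that are measurable with respect to the product partition. By martingale convergence, every $F$ is an almost sure limit of such functions with values in $[0,1]$. These values therefore converge to $W$, and likewise for $\tilde W$. Letting $k\to\infty$ proves \eqref{eq:replacement}.

\subsubsection*{Step (ii)}
For a Gaussian agent, \eqref{eq:cov} shows that $\xi_k=z_k'-z_{k+1}$ is uncorrelated with every $z_j$. Hence
\begin{equation}\label{eq:shift}
z_k'=z_{k+1}+\xi_k\quad(k\geq0)\,,\qquad\text{with $\xi$ independent of $z$.}
\end{equation}
In particular $Q^mz_0=z_m$, so the Gaussian agent for $a$ has autocovariances $a$.

Now take independent Gaussian agents whose sequences add up to $a$. We claim that their economy has value $\GW(a)$. Let $Z$ be the sum of their types and $Z'$ the sum of their reports. Then $(Z,Z')$ is the Gaussian agent for $a$, and $\Psi=Z_0-\gamma$. Rules that depend only on the sum therefore achieve $\GW(a)$ in the supremum.

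Conversely, given $F$, let $\bar F(Z)=\E[F(x)\mid Z]$. By \eqref{eq:shift}, $Z'$ is the shift of $Z$ plus a sequence that is independent of the whole profile $x$. Thus $\E[F(x)\mid Z,Z']=\bar F(Z)$, and by exchangeability $\E[F(y)\mid Z,Z']=\bar F(Z')$. Jensen's inequality gives $\E|\Delta\bar F|\leq\E|\Delta F|$, while $\E[\bar F\Psi]=\E[F\Psi]$. So $\U[F]\leq\U[\bar F]\leq\GW(a)$.

\subsubsection*{Step (iii)}
For part (i), match each agent with the Gaussian agent that has the same autocovariances. Its third absolute moment is $\sqrt{8/\pi}\,a_0(g_i)^{3/2}\leq2\,\E|g_i|^3$. Step (ii) and \eqref{eq:replacement}, used in both directions, give
\[
|W-\GW(a)|\leq2\eta\log2+\frac{L}{2\eta^2}+\frac{\kappa^2L}{2\eta^4}\,.
\]
The right side is at most $3\eta$ whenever $\eta\geq\max\{L^{1/3},(\kappa^2L)^{1/5}\}$, which proves (i).

For the other parts, compare $n$ Gaussian agents for $a/n$ with $n$ Gaussian agents for $\tilde a/n$. Here $L+\tilde L=O(n^{-1/2})$. Letting $n\to\infty$ in \eqref{eq:replacement},
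\[
\GW(a)-\GW(\tilde a)\leq2\eta\log2+\frac1{8\eta}\sum_{m\geq0}q^m(a_m-\tilde a_m)^+\,.
\]
Under the hypothesis of (ii) the sum vanishes, and we let $\eta\to0$. Under termwise convergence the sum tends to zero for fixed $\eta$, by dominated convergence and the bound $|a_m|\leq a_0$. Using the inequality in both directions and then letting $\eta\to0$ proves (iii).\qed

\subsection{Proof of Theorem~\ref{thm:rules}}
Choose $\eta$ and then $k$ so that $2\eta\log2+q^k(1+|\gamma|+2\kappa)<\ve$. Run the iteration \eqref{eq:iteration} for the Gaussian agent with the limiting sequence $a$. By \eqref{eq:shift}, $F_j(z)=h_j(z_0,\dots,z_{j-1})$, where $h_0=1/2$ and
\begin{equation}\label{eq:recursion}
h_{j+1}(u_0,\dots,u_j)=\Xi\Big(u_0-\gamma+\E\,J\big(h_j(u_0,\dots,u_{j-1}),\,h_j(u_1+\xi_0,\dots,u_j+\xi_{j-1})\big)\Big)\,.
\end{equation}
By induction, each $h_j$ is continuous and nondecreasing. Put $h=h_k$. Lemma~\ref{lem:iteration} gives $\U[F_k]>\GW(a)-\ve$.

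In the economy with $n$ agents, the vector $(\nu_m(x),\nu_m(y))_{m<k}$ is a sum of independent centered vectors. Since the $Q_i$ are self-adjoint, its covariances are \eqref{eq:cov} with $a^{(n)}$ in place of $a$. Also $\sum_i\E|Q_i^mg_i|^3\leq L_n\to0$. By Lyapunov's central limit theorem, the vector converges in law to $(z_m,z_m')_{m<k}$. The function $h$ is bounded and continuous and $\nu_0$ has variance one, so
\[
\U[h(\nu_0,\dots,\nu_{k-1})]\longrightarrow\U[F_k]>\lim_nW_n-\ve\,.
\]
By \eqref{eq:layer}, some level set $f_n$ does at least as well. Regularity makes every $\nu_m$ nondecreasing, so $f_n$ is nondecreasing and hence implementable.\qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}
Call a sequence of rules \emph{asymptotically optimal} if $W_n-\U[f_n]\to0$. Such rules must follow the total score when it is extreme:
\begin{equation}\label{eq:band}
\PP(f_n=0,\ \Psi>2\kappa+1)+\PP(f_n=1,\ \Psi<-2\kappa-1)\longrightarrow0\,.
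\end{equation}
Indeed, let $p$ be the left side, and reverse the decision on these two events. The benefit rises by at least $(2\kappa+1)p$ and the noise sensitivity by at most $2p$, so $p\leq W_n-\U[f_n]$. Since $\Psi$ converges in law to a Gaussian with variance one, no constant rule is asymptotically optimal, even along a subsequence.

\subsubsection*{Part (i)}
If $a_2=a_1^2$, the spectral measure is a unit mass at $a_1$, and $z_m=a_1^mz_0$ almost surely. We have $a_1\geq0$, because $g_i$ and $Q_ig_i$ are both nondecreasing and so have nonnegative covariance. By \eqref{eq:recursion}, each $F_k$ is a nondecreasing function of $z_0$, whose level sets are half-lines, empty, or the whole line.

The rule $\one\{z_0\geq t\}$ achieves the expression in \eqref{eq:pointmass}. Lemma~\ref{lem:iteration} and \eqref{eq:layer} therefore show that $\GW(a)$ is the maximum of that expression over $t\in[-\infty,\infty]$. The endpoints correspond to constant rules, which we have excluded. For a maximizer $t$, the rule $\one\{\nu_0\geq t\}$ is nondecreasing, and its objective converges to $\GW(a)$ by the central limit theorem.

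\subsubsection*{Part (ii)}
The following lemma, proved in Appendix~\ref{app:ltf}, removes agents with large weights.

\begin{lemma}[Limits of LTFs]\label{lem:ltf}
Consider a large economy whose type probabilities are uniformly bounded away from zero, and a sequence of LTFs $f_n$. Every subsequence has a further subsequence along which one of the following holds.
\begin{enumerate}
\item[(a)] $\limsup\U[f_n]\leq\max\{0,-\gamma\}$.
\item[(b)] There are $t\in\RR$ and additive functions $T_n$ of the profile, with mean zero and variance one, such that $(T_n(x),T_n(y),\nu_0(x))$ converges, in law and in covariances, to a Gaussian vector, and
\[
\limsup\U[f_n]\leq\lim\U\big[\one\{T_n\geq t\}\big]=\alpha\varphi(t)-\gamma\Phi(-t)-\kappa N_\rho(t)\,,
\]
where $\alpha=\lim\E[T_n\nu_0]$ and $\rho=\lim\E[T_n(x)T_n(y)]$.
\end{enumerate}
\end{lemma}

Suppose that (ii) fails, so that LTFs are asymptotically optimal along a subsequence. In case (a), a constant rule would be asymptotically optimal too. So case (b) holds, and the rules $\one\{T_n\geq t\}$ satisfy \eqref{eq:band}. If $\alpha<1$, the event $\{T_n<t,\ \nu_0>\gamma+2\kappa+1\}$ has positive limiting probability, contrary to \eqref{eq:band}. Hence $\alpha=1$. This means that $T_n-\nu_0\to0$ in $L^2$, so $\rho=a_1$ and
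\begin{equation}\label{eq:supposed}
\GW(a)=\varphi(t)-\gamma\Phi(-t)-\kappa N_{a_1}(t)\,.
\end{equation}

We now improve on \eqref{eq:supposed} in the Gaussian problem. Let $\beta=\sqrt{a_2-a_1^2}>0$. The variable $z^\perp=(z_1-a_1z_0)/\beta$ is standard Gaussian and independent of $z_0$, and its covariance with $z_0'$ is $\beta$. The correlation between $z_0\cos\theta+z^\perp\sin\theta$ and its noisy counterpart is therefore $\rho(\theta)=a_1+2\beta\theta+O(\theta^2)$. The rule that compares this statistic with $t$ achieves
\[
\varphi(t)\cos\theta-\gamma\Phi(-t)-\kappa N_{\rho(\theta)}(t)\,.
\]
Since $a_1^2<a_2\leq1$, formula \eqref{eq:N} shows that this expression has a strictly positive derivative at $\theta=0$. For small $\theta>0$ it exceeds $\GW(a)$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:ratio}}
With values $0$ and $1$, the virtual values are $-1$ and $+1$. Let $n_1$ agents have flip probability $1/4$ and $n_2$ have flip probability $\delta$, where $n_1/n_2\to4(1-2\delta)^2$. Let $X_j$ be the margin of high over low reports in group $j$, divided by $\sqrt{n_j}$. Take $\B$ to be revenue, scaled so that $a_0^{(n)}=1$. This is a large economy with $\gamma=0$, in which $\nu_0-(X_1+X_2)/\sqrt2\to0$ in $L^2$. Put $r_0=\varphi(0)/\sqrt2$.

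\subsubsection*{Step (i)}
We claim that, for every $\delta\in(0,1/4)$,
\begin{equation}\label{eq:ltfbound}
\limsup_{n\to\infty}\ \max_{f\text{ an LTF}}\big\{\B[f]-3\,\NS[f]\big\}\leq r_0\,.
\end{equation}
Apply Lemma~\ref{lem:ltf} with $\kappa=3$. Case (a) is immediate. In case (b), pass to a subsequence along which the share of group 1 in the variance of $T_n$ converges, and write the limit as $\sin^2\theta$ with $\theta\in[0,\pi/2]$. A flip with probability $\delta_i$ multiplies every mean-zero function of a binary type by $1-2\delta_i$. Together with the Cauchy--Schwarz inequality, this gives
\[
\alpha\leq\frac{\sin\theta+\cos\theta}{\sqrt2}\,,\qquad0\leq\rho\leq1-\frac{\sin^2\theta}{2}\,.
\]
If $|t|\geq1$, then $\alpha\varphi(t)\leq\varphi(1)<r_0$. If $|t|<1$, then $\alpha\varphi(t)\leq r_0(1+\sin\theta)$, while \eqref{eq:N} gives
\[
N_\rho(t)\geq\frac{\arccos\rho}{\mathrm{e}\pi}\geq\frac{\sin\theta}{\mathrm{e}\pi}\,.
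\]
Since $r_0<0.29<3/(\mathrm{e}\pi)$, we have $\alpha\varphi(t)-3N_\rho(t)\leq r_0$ in both cases. This proves \eqref{eq:ltfbound}.

\subsubsection*{Step (ii)}
Fix $u>1+15\sqrt2A$, and choose $\delta\in(0,1/4)$ so small that $\arccos(1-2\delta)/\pi\leq\Phi(-u)$. Define
\[
f_n=\begin{cases}1&\text{if }X_1\geq u\,,\\ \one\{X_2\geq0\}&\text{if }|X_1|<u\,,\\0&\text{if }X_1\leq-u\,.\end{cases}
\]
This rule is nondecreasing, hence implementable. By the central limit theorem and the inequality $\varphi(u)\geq u\Phi(-u)$,
\[
\lim\B[f_n]=\frac{\varphi(u)+(1-2\Phi(-u))\varphi(0)}{\sqrt2}\geq r_0+\frac{(u-1)\Phi(-u)}{\sqrt2}\,.
\]
Noise changes the decision only if $|X_1|\geq u$ at $x$ or at $y$, or if the majority of group 2 changes. Hence $\limsup\NS[f_n]\leq5\Phi(-u)$. By \eqref{eq:ltfbound}, every LTF with at least the revenue of $f_n$ has noise sensitivity at least $(u-1)\Phi(-u)/(3\sqrt2)-o(1)$, uniformly over such LTFs. For large $n$ this exceeds $A\cdot\NS[f_n]$, by the choice of $u$.\qed

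\subsection{Additional Remarks}

\begin{remark}[Best and worst noise]
Suppose that $\mu$ is a probability measure on $[0,1]$ with mean $\rho\in(0,1)$. Then $\rho^m\leq a_m\leq\rho$ for $m\geq1$. By Theorem~\ref{thm:invariance}(ii), the smallest value of $\GW$ in this class is \eqref{eq:pointmass}, the value under resampling. The largest occurs when $\mu$ is supported on $\{0,1\}$.

In that case $z_0=\sqrt\rho\,X+\sqrt{1-\rho}\,Y$ and $z_m=\sqrt\rho\,X$ for $m\geq1$, where $X,Y$ are independent standard Gaussians, and the noise keeps $X$ and redraws $Y$. Given $X$, a rule that provides the good with probability $p$ has noise sensitivity $2p(1-p)$, and the best such rule is a threshold on $Y$. The largest value is therefore
\[
\E\Big[\sup_{t}\Big\{\sqrt{1-\rho}\,\varphi(t)+(\sqrt\rho\,X-\gamma)\Phi(-t)-2\kappa\,\Phi(t)\Phi(-t)\Big\}\Big]\,.
\]
\end{remark}

\begin{remark}[Dispersion of privacy]
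Let values be $0$ or $1$ with equal probability, let agent $i$ have flip probability $\delta_i<1/2$, and let the benefit be revenue divided by $\sqrt n$. Then $a_m=n^{-1}\sum_i(1-2\delta_i)^{m+2}$, and $\gamma$ does not depend on the noise. Each summand is convex in $\delta_i$. A mean-preserving spread of the flip probabilities therefore weakly raises $\GW$, at every cost and every penalty.
\end{remark}

\begin{remark}[Noise that is not reversible]
For an arbitrary privacy device, let $x_i$ and $y_i$ be two independent outputs from the same truthful message. This pair is always exchangeable. Noise sensitivity is then the probability that running the device a second time changes the decision, and Theorem~\ref{thm:invariance} applies as stated. This covers, for example, continuous types reported with Laplace or Gaussian noise, whenever the scores have finite third moments.
\end{remark}

\section{Revenue Targets}\label{sec:targets}

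\citet{PE} fix a revenue target and minimize noise sensitivity. Our results transfer to this problem when the planner may draw the rule by a public lottery before reports are sent. In a large economy, let $V_n(r)$ be the least expected noise sensitivity of a lottery over implementable rules with expected benefit at least $r$. We write $\GW_\kappa$ to display the penalty, and let $\bar r=\varphi(\gamma)-\gamma\Phi(-\gamma)$ be the limit of the largest attainable benefit.

\begin{proposition}[The frontier]\label{prop:frontier}
In a large economy, for every $r<\bar r$,
\[
V_n(r)\longrightarrow V(r):=\sup_{\kappa>0}\frac{r-\GW_\kappa(a)}{\kappa}\,.
\]
\begin{enumerate}
\item[(i)] Suppose $a_2=a_1^2$, $\gamma=0$, and $r=\varphi(t)$ with $t>0$. Then $V(r)=N_{a_1}(t)$, and this limit is attained without lotteries by rules $\one\{\nu_0\geq\pm t+o(1)\}$.
\item[(ii)] Under the hypotheses of Theorem~\ref{thm:dichotomy}(ii), if $V(r)>0$, there is $c'>0$ such that, for all large $n$, every lottery over LTFs that meets the target has expected noise sensitivity at least $V_n(r)+c'$.
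\end{enumerate}
\end{proposition}

\begin{proof}
For $\lambda\geq0$, let $D_n(\lambda)$ be the minimum of $\NS[f]+\lambda(r-\B[f])$ over implementable rules. The rule $\one\{\Psi\geq0\}$ is implementable, and its benefit tends to $\bar r$. So for large $n$ the target is feasible, and $D_n(\lambda)\leq1-\lambda(\bar r-r)/2$. Linear programming duality gives $V_n(r)=\max_\lambda D_n(\lambda)$. Since $D_n(0)=0$, the maximizers lie in a fixed bounded interval.

By Proposition~\ref{prop:monotone} and Theorem~\ref{thm:invariance}, $D_n(\lambda)\to\lambda(r-\GW_{1/\lambda}(a))$ for $\lambda>0$. The functions $D_n$ have a common Lipschitz constant, because $|\B[f]|\leq1+|\gamma|$. They therefore converge uniformly on bounded intervals, and $V_n(r)\to V(r)$.

For (i), formula \eqref{eq:N} expresses $N_{a_1}(t)$ as a positive mixture of the powers $\varphi(t)^{2/(1+s)}$, whose exponents are at least one. So it is a nondecreasing convex function of $\varphi(t)$. By \eqref{eq:pointmass}, $V(r)$ is the upper envelope, at $r$, of the supporting lines of this function, and hence equals $N_{a_1}(t)$. By the central limit theorem, thresholds slightly closer to zero than $\pm t$ meet the target for large $n$, with noise sensitivity arbitrarily close to $N_{a_1}(t)$.

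For (ii), the limit of $D_n$ is maximized at some $\lambda>0$, because $V(r)>0$. Let $c$ be the gap in Theorem~\ref{thm:dichotomy}(ii) at $\kappa=1/\lambda$. A lottery over LTFs that meets the target has expected noise sensitivity at least $\lambda(r-W_n+c)=V_n(r)+\lambda c+o(1)$.
\end{proof}

Part (i) contains the conclusion of Theorem 1 of \citet{PE} for $b=1$ (see Remark~\ref{rem:source}), with no restriction to anonymous rules. If every kernel is $\ve$-differentially private for a common $\ve$, part (ii) applies to every target between the benefit of the best constant rule and $\bar r$.\footnote{In that case $Q_i(\theta,\cdot)\geq\mathrm{e}^{-\ve}\pi_i$, so each $Q_i$, and hence their product, has norm at most $1-\mathrm{e}^{-\ve}$ on mean-zero functions. Thus $\NS[f]\geq2\mathrm{e}^{-\ve}\operatorname{Var}f$. Since $\B[f]\leq\max\{0,-\gamma\}+\sqrt{\operatorname{Var}f}$, Jensen's inequality gives $V(r)>0$ for every $r>\max\{0,-\gamma\}$.}

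\section{Conclusion}

When independent agents are individually small and noise is reversible, type spaces and privacy devices matter to the planner only through the autocovariances of the scores. The binary model with a common flip probability belongs to the case in which these form a geometric sequence. Among large regular economies without vanishingly rare types, that is exactly the case in which linear threshold rules are asymptotically optimal. In every other case, the planner gains by combining several statistics nonlinearly.

Some questions remain open. We do not claim that the exponent $1/5$ in Theorem~\ref{thm:invariance} is sharp. Without regularity, incentive constraints may bind, and $W$ is then only an upper bound on what mechanisms achieve. Outside the case in Proposition~\ref{prop:frontier}(i), we have not shown that every target can be met optimally without a lottery. Finally, the concave relaxation uses the fact that the decision is binary, so private goods and choices among several projects require other ideas.

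\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:revenue}}\label{app:revenue}
Let $p_i(\theta)$ and $T_i(\theta)$ be the interim probability of provision and the interim transfer when agent $i$ sends $\theta$. Any function $T_i$ can be obtained, by charging $t_i(y)=(Q_i^{-1}T_i)(y_i)$. Put $u_i(\theta)=\theta p_i(\theta)-T_i(\theta)$. Adding the incentive constraints of two types shows that $p_i$ must be nondecreasing. Participation and the adjacent downward constraints require
\[
u_i(\theta_1)\geq0\,,\qquad u_i(\theta_{j+1})\geq u_i(\theta_j)+(\theta_{j+1}-\theta_j)\,p_i(\theta_j)\,.
\]
Conversely, let $p_i$ be nondecreasing, and define $u_i$ by equality in these conditions. Then $u_i\geq0$, and for $\theta<\theta'$ the difference $u_i(\theta')-u_i(\theta)$ lies between $(\theta'-\theta)p_i(\theta)$ and $(\theta'-\theta)p_i(\theta')$. So all incentive constraints hold.

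This choice minimizes $u_i$ pointwise. It gives
\[
\E[u_i(x_i)]=\sum_j(\theta_{j+1}-\theta_j)\,p_i(\theta_j)\,\PP(x_i>\theta_j)\,,
\]
and hence $\E[T_i(x_i)]=\E[\psi_i(x_i)f(y)]$. By independence and reversibility, $\E[\psi_i(x_i)\mid y]=Q_i\psi_i(y_i)$. Summing over agents and subtracting the expected cost yields \eqref{eq:revenue}.

Finally, $p_i$ is the image under $Q_i$ of the function $\theta\mapsto\E[f(\theta,y_{-i})]$. In a regular economy it is therefore nondecreasing whenever $f$ is.\qed

\subsection{Proof of Lemma~\ref{lem:ltf}}\label{app:ltf}
We use the Kolmogorov--Rogozin inequality \citep{rogozin}. If each of $k$ independent random variables puts mass at most $1-p$ on every closed interval of a given positive length, then their sum puts mass at most $C_0/\sqrt{pk}$ on every such interval, where $C_0$ is an absolute constant.

Let $p>0$ be a lower bound on the type probabilities. Write $f_n=\one\{\sum_i\ell_i\geq\tau\}$ with each $\ell_i$ centered, and order the agents so that the standard deviations $\sigma_i$ of the $\ell_i$ are nonincreasing. Let $k=\lfloor L_n^{-1/3}\rfloor$, which tends to infinity. Call the first $k$ agents the \emph{head} and the others the \emph{tail}. Since $\E[g_i^2]\leq L_n^{2/3}$, the head contributes at most $L_n^{1/3}\to0$ to the variance of $\nu_0$. In particular, $k<n$ for large $n$. Put $\sigma^2=\sum_{i>k}\sigma_i^2$. Along a subsequence, one of the following two cases holds throughout.

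\medskip\noindent\textbf{Case 1:} $\sigma_k\geq k^{-1/4}\sigma$. We claim that $f_n$ agrees, with probability $1-o(1)$, with a rule that depends only on the head. This is clear if $\sigma=0$. Otherwise $\sigma_k>0$, and each $\ell_i$ in the head takes two values that are at least $2\sigma_k$ apart. It therefore puts mass at most $1-p$ on any interval of length $\sigma_k$. An interval of length $2k^{1/8}\sigma$ is covered by at most $2k^{3/8}+1$ intervals of that length, so
\[
\PP\Big(\Big|\sum_{i\leq k}\ell_i-\tau\Big|\leq k^{1/8}\sigma\Big)\leq\frac{C_0(2k^{3/8}+1)}{\sqrt{pk}}\longrightarrow0\,.
\]
By Chebyshev's inequality, the sum over the tail exceeds $k^{1/8}\sigma$ in absolute value with probability at most $k^{-1/4}$. The claim follows. The Cauchy--Schwarz inequality now gives $\E[f_n\nu_0]\to0$. Hence $\U[f_n]\leq-\gamma\,\E[f_n]+o(1)$, and (a) holds.

\medskip\noindent\textbf{Case 2:} $\sigma_k<k^{-1/4}\sigma$. Let $T_n=\sigma^{-1}\sum_{i>k}\ell_i$. Each of its summands is bounded in absolute value by $k^{-1/4}p^{-1/2}\to0$. Let $F$ be the conditional expectation of $f_n$ given the tail. Conditioning on the tails of both $x$ and $y$, Jensen's inequality gives $\E|\Delta F|\leq\NS[f_n]$. Also $\E[(f_n-F)\Psi]\to0$, because only the head's part of $\nu_0$ contributes. Thus $\U[f_n]\leq\U[F]+o(1)$.

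The function $F$ is an average, over profiles of the head, of rules of the form $\one\{T_n\geq t\}$. These rules are nested, so $\U[F]$ is the same average of their objectives. Hence $\U[f_n]\leq\U[\one\{T_n\geq t_n\}]+o(1)$ for some $t_n$.

Pass to a subsequence along which $t_n\to t\in[-\infty,\infty]$ and the covariances of $(T_n(x),T_n(y),\nu_0(x))$ converge. By Lyapunov's theorem, this vector has a Gaussian limit. If $t$ is infinite, the rules $\one\{T_n\geq t_n\}$ converge in probability to a constant, and (a) holds. If $t$ is finite, their objectives, and those of the rules $\one\{T_n\geq t\}$, converge to $\alpha\varphi(t)-\gamma\Phi(-t)-\kappa N_\rho(t)$, because $\nu_0$ is uniformly integrable. This is (b).\qed

\begin{thebibliography}{99}

\bibitem[Borell(1985)]{borell}
C. Borell. 1985. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 70, 1--13.

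\bibitem[Chatterjee(2005)]{chatterjee}
S. Chatterjee. 2005. A simple invariance theorem. arXiv:math/0508213.

\bibitem[Dinur et~al.(2009)]{DMR}
I. Dinur, E. Mossel, and O. Regev. 2009. Conditional hardness for approximate coloring. \emph{SIAM Journal on Computing} 39, 843--873.

\bibitem[Dwork et~al.(2006)]{dwork}
C. Dwork, F. McSherry, K. Nissim, and A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, 265--284.

\bibitem[Eldan et~al.(2022)]{EMR}
R. Eldan, D. Mikulincer, and P. Raghavendra. 2022. Noise stability on the Boolean hypercube via a renormalized Brownian motion. arXiv:2208.06508.

\bibitem[Evren and Vepakomma(2022)]{evren}
S. Evren and P. Vepakomma. 2022. Effects of privacy-inducing noise on welfare and influence of referendum systems. arXiv:2201.10115.

\bibitem[Heilman et~al.(2016)]{HMN}
S. Heilman, E. Mossel, and J. Neeman. 2016. Standard simplices and pluralities are not the most noise stable. \emph{Israel Journal of Mathematics} 213, 33--53.

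\bibitem[Hillebrand et~al.(2026)]{hillebrand}
Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, and P. Vajanopath. 2026. Decisive margins in differentially private voting. arXiv:2608.18772.

\bibitem[Lindeberg(1922)]{lindeberg}
J. W. Lindeberg. 1922. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift} 15, 211--225.

\bibitem[Lov\'asz(1983)]{lovasz}
L. Lov\'asz. 1983. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, Springer, 235--257.

\bibitem[Lu(2026)]{lu}
Z. Lu. 2026. Symmetry breaking and phase transitions in Gaussian noise stability. arXiv:2612.31389.

\bibitem[Mailath and Postlewaite(1990)]{mailath}
G. J. Mailath and A. Postlewaite. 1990. Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies} 57, 351--367.

\bibitem[McSherry and Talwar(2007)]{mcsherry}
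F. McSherry and K. Talwar. 2007. Mechanism design via differential privacy. In \emph{Proceedings of FOCS}, 94--103.

\bibitem[Mossel(2010)]{mossel}
E. Mossel. 2010. Gaussian bounds for noise correlation of functions. \emph{Geometric and Functional Analysis} 19, 1713--1756.

\bibitem[Mossel and Neeman(2016)]{MN}
E. Mossel and J. Neeman. 2016. Noise stability and correlation with half spaces. arXiv:1603.01799.

\bibitem[Mossel et~al.(2010)]{MOO}
E. Mossel, R. O'Donnell, and K. Oleszkiewicz. 2010. Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics} 171, 295--341.

\bibitem[Myerson(1981)]{myerson}
R. B. Myerson. 1981. Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

\bibitem[Nissim et~al.(2012)]{nissim}
K. Nissim, R. Smorodinsky, and M. Tennenholtz. 2012. Approximately optimal mechanism design via differential privacy. In \emph{Proceedings of ITCS}, 203--213.

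\bibitem[Plackett(1954)]{plackett}
R. L. Plackett. 1954. A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

\bibitem[Pourbabaee and Echenique(2023)]{PE}
F. Pourbabaee and F. Echenique. 2023. Binary mechanisms under privacy-preserving noise. arXiv:2301.06967, version of May 2024.

\bibitem[Rogozin(1961)]{rogozin}
B. A. Rogozin. 1961. An estimate for concentration functions. \emph{Theory of Probability and Its Applications} 6, 94--97.

\bibitem[Servedio(2007)]{servedio}
R. A. Servedio. 2007. Every linear threshold function has a low-weight approximator. \emph{Computational Complexity} 16, 180--209.

\bibitem[Slepian(1962)]{slepian}
D. Slepian. 1962. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal} 41, 463--501.

\bibitem[Warner(1965)]{warner}
S. L. Warner. 1965. Randomized response: a survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association} 60, 63--69.

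\end{thebibliography}
\end{document}
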